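# Oblivious Discrete Auctions Need k−1 Rounds of Admissibility to Schedule k Reachability Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In auction-based scheduling, each objective is pursued by its own tender, and an auction decides at every step which tender moves. Avni, Mallik, and Sadhukhan showed that two jointly satisfiable reachability objectives, with sink targets on a graph of out-degree at most two, can always be scheduled if each tender assumes that the other avoids dominated strategies. We determine how much rationality must be assumed for $k$ such objectives, measured in rounds of elimination of dominated strategies. We consider deterministic auctions with a public state and finitely many possible bids per step. We construct an instance on which $k-2$ rounds fail for *every* such auction that does not observe the current vertex, even one designed for the instance. The bound is tight: $k-1$ rounds always suffice with a suitable fixed order of turns. For three objectives, the lower bound also holds with real-valued bids. If the auction may observe the current vertex, the worst-case number of rounds drops to one for $k\in\{2,3\}$ and to two for all $k\ge4$.

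## 1 Introduction

A plan that must meet several requirements is easier to build and maintain when each requirement has its own policy. The policies may disagree on the next action, so a runtime mechanism must choose among them. In *auction-based scheduling* [4], the policies are equipped with budgets and are called *tenders*. At every step they bid for the right to move a token along an edge of a graph.

A tender often cannot guarantee its objective against arbitrary behavior of the others. It may then assume that they use only *admissible*, that is, undominated, strategies. For two tenders this is enough: on *binary* graphs, where every vertex has at most two successors, any two jointly satisfiable reachability objectives can be scheduled [4, Thm. 5]. The extension to more objectives is posed as future work in [4], and several multi-player auctions have since been proposed [5, 10]. We ask whether any auction extends this guarantee and, if not, how much more the tenders must assume.

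We measure assumptions by *iterated* admissibility. With zero rounds, a tender assumes nothing. With one round, it assumes that the others are admissible. With two rounds, it also assumes that they have discarded the strategies that are dominated under the one-round assumption, and so on. Each round makes a tender depend on more of the others' reasoning, so a modular design should use few rounds.

To cover all auction formats at once, we consider deterministic *schedulers* that receive messages, update a public state, and name a tender, which then moves freely. A scheduler is *discrete* if finitely many messages are available at each step. It is *oblivious* if, like the auction of [4], it does not observe the position of the token. It may be designed with full knowledge of the graph and the objectives.

For $k\ge2$ jointly satisfiable reachability objectives with sink targets on binary graphs, we prove the following.

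**(a)** For $k\ge3$, there is an instance on which one round fails for every oblivious scheduler, discrete or not (Thm. 1).

**(b)** There is an instance of size polynomial in $k$ on which $k-2$ rounds fail for every oblivious discrete scheduler (Thm. 2). This is our main result.

**(c)** On every instance, $k-1$ rounds suffice for an oblivious scheduler that takes no bids and is computable in polynomial time (Thm. 3).

**(d)** Discrete schedulers that observe the token need, in the worst case, one round for $k\le3$ and two rounds for $k\ge4$ (Thm. 4).

The exact worst-case number of rounds for discrete schedulers is therefore:

| | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| oblivious | 1 | 2 | $k-1$ |
| observing the token | 1 | 1 | 2 |

For oblivious discrete schedulers, each additional objective thus costs one additional round in the worst case, whatever the payment rule.

## 2 Preliminaries

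We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. The subscript $-i$ refers to all tenders other than $i$.

*Graphs.* A graph $\mathcal G=\langle V,v^0,E\rangle$ is finite and directed, has an initial vertex $v^0$, and gives every vertex at least one successor. It is *binary* if no vertex has more than two successors. A *sink* is a vertex whose only successor is itself.

*Objectives.* Tender $i$ has a set $T_i$ of target vertices, and *wins* an infinite path if the path visits $T_i$. As in [4, Sec. 6.1], targets are sinks. The *winners* of a path are the tenders that win it. A *$k$-instance* consists of a binary graph and target sets $T_1,\dots,T_k$ such that some vertex of $T_1\cap\dots\cap T_k$ is reachable from $v^0$.

In our constructions, $\top$ is a sink that belongs to every $T_i$, and $\bot$ is a sink that belongs to none. The sink $\ell_j$ belongs to every $T_i$ except $T_j$.

## 3 The Scheduling Framework

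**Definition 1 (Schedulers).** A *scheduler* consists of

- a possibly infinite set $Q$ of states, with an initial state;
- a nonempty set $M_i(q,v)$ of messages for every tender $i$, state $q$, and vertex $v$;
- an update function that maps $q$, $v$, and one message per tender to a new state;
- a function $Q\to[k]$ that names the *mover* of each state.

The scheduler is *oblivious* if neither the message sets nor the update function depend on $v$. It is *discrete* if all message sets are finite, and *silent* if they are singletons.

The token starts at $v^0$, and steps are numbered from $0$. In each step, the tenders first send messages simultaneously and the state is updated. The mover of the new state then moves the token to a successor of its choice.

The resulting histories of states and vertices form a game tree. We call a history a *bidding node* if messages come next, and a *move node* if a move comes next. All tenders see the history, and they see each other's messages as far as the state records them. A *strategy* of Tender $i$ chooses a message at every bidding node, and a successor at every move node whose mover is $i$. A profile of strategies generates a unique play.

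For an auction, the state holds the budgets and the last winner, and the messages are bids. This gives an oblivious scheduler for the Richman rule [13] used in [4], and for any other rule whose payments and tie-breaking depend only on budgets and bids. The scheduler is discrete when bids are bounded and have a fixed granularity, however fine. Control vertices [1] and vertex-dependent tie-breaking [5] give schedulers that are not oblivious. Mechanisms that bind the mover to a particular successor are outside the model.

**Definition 2 (Dominance, iterated admissibility).** Let $\sigma,\sigma'$ be strategies of Tender $i$, and let $S$ be a set of profiles of the others. Against $S$, the strategy $\sigma'$ is *at least as good as* $\sigma$ if it wins against every profile in $S$ against which $\sigma$ wins. It *dominates* $\sigma$ if, in addition, the converse fails.

Let $\Sigma_i^0$ be the set of all strategies of Tender $i$. Let $\Sigma_i^{r+1}$ consist of the strategies in $\Sigma_i^r$ that no strategy in $\Sigma_i^r$ dominates against $\Sigma_{-i}^r$.

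**Definition 3 (Solutions).** A strategy of Tender $i$ is *$r$-winning* if it belongs to $\Sigma_i^r$ and wins against every profile in $\Sigma_{-i}^r$. An *$r$-solution* is a profile of $r$-winning strategies.

The play of an $r$-solution fulfills all objectives. The cases $r=0$ and $r=1$ correspond to strong and assume-admissible synthesis in [4], with two differences. We fix the initial budgets as part of the initial state. We also let both bids and moves depend on the whole history, as is usual for admissibility [7, 8].

*Example 1.* Let $v^0$ have successors $y$ and $x$. The successors of $y$ are $\top$ and $\bot$, and those of $x$ are $\ell_2$ and $\ell_3$. Let $k=3$, and suppose that Tender 2 moves first and Tender 1 second.

Tender 1 can win without assumptions. After one round, it chooses $\top$ at $y$, but it remains indifferent at $x$. Hence moving to $y$ is 1-winning for Tender 2. Moving to $x$ is eliminated only in the second round, and only then is Tender 3 sure to win. So this order of turns has a 2-solution but no 1-solution.

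A 1-solution does exist if Tender 3 moves first and Tender 2 second. A lower bound must defeat every order of turns, as well as every way of choosing turns from bids. △

## 4 An Aside on Iterated Admissibility in Finite Games

We use a local description of elimination in terms of three values. The approach is due to Berwanger [7] and Brenguier et al. [9] for turn-based games, and to Basset et al. [6] for one round in concurrent games. We prove the version that we need.

A *finite game* is a finite tree in which each leaf has a set of winners. At each inner node $h$, Tender $i$ has a finite nonempty set $A_i(h)$ of actions, and an action profile $\mathbf a$ selects a child $h\cdot\mathbf a$.

*Reduction to finite games.* A scheduler *hands over* to a tender if, from then on, it is silent and always names that tender. Suppose that a scheduler is discrete and that, within a bounded number of steps, every history reaches a sink or a hand-over. We cut the game tree at sinks. We replace each hand-over by a single move, in which the named tender picks one of the sets of winners achievable from the current vertex.

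The strategies of the original game map onto those of the resulting finite game, and this map preserves the winners of every profile. It therefore commutes with elimination and preserves the existence of $r$-solutions. We use this reduction without further mention.

*Local elimination.* Put $A_i^0(h)=A_i(h)$, and suppose that the sets $A^r_i(h)$ have been defined. The *$r$-game* is the game restricted to these actions, and its plays are *$r$-plays*. For every node $h$, let

$$
\mathrm{val}_i^r(h)=\begin{cases}+1&\text{if, in the $r$-game, some strategy of $i$ wins from $h$ against all profiles},\\-1&\text{if $i$ wins no $r$-play from $h$},\\0&\text{otherwise.}\end{cases}
$$

An inner node $h$ has value $+1$ iff some $a\in A_i^r(h)$ leads to a child of value $+1$ for every $c\in A_{-i}^r(h)$.

For fixed $i$ and $r$, and children $u,u'$ of $h$, write

$$u\sqsubseteq u'\quad\text{iff}\quad u=u'\ \text{ or }\ \mathrm{val}_i^r(u)=-1\ \text{ or }\ \mathrm{val}_i^r(u')=+1 .$$

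For $a,a'\in A_i^r(h)$, write $a\sqsubseteq a'$ if $h\cdot(a,c)\sqsubseteq h\cdot(a',c)$ for all $c\in A^r_{-i}(h)$. Both relations are preorders. Let $A_i^{r+1}(h)$ be the set of *maximal* actions, namely those $a$ for which $a\sqsubseteq a'$ implies $a'\sqsubseteq a$. By finiteness, every action in $A_i^r(h)$ lies below a maximal one.

A strategy of Tender $i$ in the $r$-game is *careful from $h$* if it chooses a maximal action at every node that can be reached from $h$, in the $r$-game, while $i$ follows it.

**Lemma 1 (One round of elimination).** *Let $\sigma$ be a strategy of Tender $i$ in the $r$-game. The following hold in that game.*

*(a) Let $\sigma$ be careful from $h$. If $\mathrm{val}_i^r(h)=+1$, then $\sigma$ wins from $h$ against every profile. If $\mathrm{val}_i^r(h)\ge0$, then it wins from $h$ against some profile.*

*(b) The strategy $\sigma$ is undominated iff it is careful from the root.*

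*Proof.* (a) We use induction on the height of $h$. Leaves are immediate. At an inner node, let $a=\sigma(h)$.

Suppose that $h$ has value $+1$, and let $a^*$ be an action that leads only to children of value $+1$. Then $a\sqsubseteq a^*$, so $a^*\sqsubseteq a$ by maximality. Hence $a$ also leads only to children of value $+1$, and the induction hypothesis applies.

Suppose that $h$ has value at least $0$. If $a$ led only to children of value $-1$, every action $a'$ would satisfy $a\sqsubseteq a'$, and thus $a'\sqsubseteq a$. All actions would then lead only to children of value $-1$, which is impossible. So $a$ can lead to a child of value at least $0$, and the induction hypothesis applies.

(b) The other tenders can choose their behavior independently in disjoint subtrees. Together with (a), this gives the following for siblings $u,u'$ and strategies $\tau,\tau'$ of Tender $i$.

> (†) If $u\not\sqsubseteq u'$ and $\tau$ is careful from $u$, then against some profile, $\tau$ wins from $u$ and $\tau'$ loses from $u'$.

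Suppose that $\sigma$ is careful from $h$ and that $\sigma'$ is at least as good as $\sigma$ from $h$. We show, by induction on height, that $\sigma$ is at least as good as $\sigma'$ from $h$. Let $a=\sigma(h)$ and $a'=\sigma'(h)$. By (†) we have $a\sqsubseteq a'$, so $a'\sqsubseteq a$.

Take a profile against which $\sigma'$ wins from $h$, and let $c$ be its actions at $h$. Put $u=h\cdot(a,c)$ and $u'=h\cdot(a',c)$. If $u=u'$, then $\sigma'$ is at least as good as $\sigma$ from $u$, so $\sigma$ wins by induction. Otherwise, since $u'\sqsubseteq u$ and $u'$ does not have value $-1$, the node $u$ has value $+1$, so $\sigma$ wins by (a). Thus strategies that are careful from the root are undominated.

Conversely, suppose that $\sigma$ is not careful from the root. Let $h$ be a deepest node reachable under $\sigma$ at which $a=\sigma(h)$ is not maximal. Choose $a'$ with $a\sqsubseteq a'$ and $a'\not\sqsubseteq a$. Let $\sigma'$ play $a'$ at $h$, play maximal actions in the subtrees of the children that $a$ cannot lead to, and agree with $\sigma$ elsewhere. By the choice of $h$, the strategy $\sigma'$ is careful from every child of $h$.

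Against any profile, the two strategies either generate the same play or separate at $h$ into distinct children $u\sqsubseteq u'$. In the latter case, $\sigma$ loses or $\sigma'$ wins. So $\sigma'$ is at least as good as $\sigma$. Since $a'\not\sqsubseteq a$ and $h$ is reachable, (†) gives a profile against which only $\sigma'$ wins. ∎

**Proposition 1 (Solutions from values).** *A finite game has an $r$-solution iff $\mathrm{val}_i^r$ is $+1$ at the root for every $i$.*

*Proof.* Let $P_i^r$ be the set of strategies that use $A_i^r$ at every node. We show by induction on $r$ that $P_i^r\subseteq\Sigma_i^r$, and that every profile in $\Sigma^r$ uses only actions from $A^r$ along its play. The case $r=0$ is trivial.

Assume the claim for $r$. For $\sigma\in\Sigma_i^r$, obtain $\bar\sigma\in P_i^r$ by replacing each action outside $A_i^r$ with one inside. This maps $\Sigma_i^r$ onto $P_i^r$, fixes $P_i^r$, and preserves the play of every profile in $\Sigma^r$. Hence $\sigma\in\Sigma_i^{r+1}$ iff $\bar\sigma$ is undominated in the $r$-game. By Lem. 1, this holds iff $\bar\sigma$ is careful from the root. Strategies in $P_i^{r+1}$ are careful, and careful profiles use only $A^{r+1}$ along their plays. This proves the claim for $r+1$.

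The same map shows that $\sigma\in\Sigma_i^r$ is $r$-winning iff $\bar\sigma$ wins against all of $P^r_{-i}$. ∎

The *rank* of Tender $i$ at $h$, written $\mathrm{rk}_i(h)$, is the least $r$ with $\mathrm{val}_i^r(h)=+1$, or $\infty$ if there is none. Intuitively, it is the number of rounds that the tender must assume in order to win from $h$.

**Lemma 2 (Properties of ranks).**

*(a) A value of $+1$ or $-1$ persists in all later rounds. In particular, if $\mathrm{rk}_i(h)$ is finite, then $\mathrm{val}_i^r(h)$ is $0$ for $r<\mathrm{rk}_i(h)$ and $+1$ otherwise.*

*(b) If $\mathrm{rk}_i(h)\le r$ and $\mathbf a\in A^{r+1}(h)$, then $\mathrm{rk}_i(h\cdot\mathbf a)\le\mathrm{rk}_i(h)$.*

*(c) Some leaf in the subtree of $h$ is won by all tenders that have finite rank at $h$.*

*(d) Let $g$ be a move node with mover $m$, and identify its actions with its children. Then $A_m^{r+1}(g)$ consists of the children in $A_m^r(g)$ with the largest $\mathrm{val}_m^r$. For $i\ne m$, we have $\mathrm{rk}_i(g)\le r$ iff $\mathrm{rk}_i(u)\le r$ for all $u\in A_m^r(g)$. Moreover, $\mathrm{rk}_m(g)\le\mathrm{rk}_m(u)$ for every child $u$.*

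*Proof.* If $\mathrm{val}_i^\rho(h)=+1$, then by Lem. 1(a), every strategy that uses $A_i^{\rho+1}$ wins from $h$ against all profiles of the $\rho$-game. This gives the persistence of $+1$ and, for $\rho=\mathrm{rk}_i(h)$, part (b). The value $-1$ persists because the action sets shrink.

For (c), take $r$ at least as large as all finite ranks at $h$, and let these tenders play their winning strategies of the $r$-game together.

The first two claims of (d) follow from the definitions and (a). For the last, let $\rho=\mathrm{rk}_m(u)$ be finite. If $u\in A_m^\rho(g)$, we are done. Otherwise $u\in A_m^r(g)\setminus A_m^{r+1}(g)$ for some $r<\rho$. Since $\mathrm{val}_m^r(u)=0$, another child in $A_m^r(g)$ has value $+1$, so $\mathrm{rk}_m(g)\le r$. ∎

Thus an $r$-solution exists iff all ranks at the root are at most $r$.

## 5 Oblivious Schedulers

### 5.1 One round with arbitrary bids

We begin with a symmetry argument that needs no finiteness. In the first round, a tender judges its strategies by its own objective alone. So it cannot tell apart two subgraphs that differ only in the targets of the others.

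**Theorem 1 (One round serves at most two tenders).** *For every $k\ge3$, there is a $k$-instance with $O(k)$ vertices that has the following property. Under any oblivious scheduler for which all sets $\Sigma_i^1$ are nonempty, at most two tenders have a 1-winning strategy. In particular, no oblivious scheduler has a 1-solution.*

*Proof.* Let the successors of $v^0$ be the roots of two complete binary trees $L$ and $R$ of depth $\lceil\log_2k\rceil$, whose leaves are sinks. Choose a leaf $\top$ of $L$ and distinct leaves $z_1,\dots,z_k$ of $R$. Put $T_i=\{\top,z_i\}$.

For each $i$, the graph has an automorphism $\varphi_i$ that exchanges $L$ with $R$ and $\top$ with $z_i$. Since the scheduler is oblivious, renaming vertices by $\varphi_i$ while keeping states is an automorphism of the game tree. It permutes each $\Sigma_j^0$ and preserves whether Tender $i$ wins. Hence it maps $\Sigma_i^1$ to itself.

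Let $S$ be the set of tenders that have a 1-winning strategy. Take a profile in $\Sigma^1$ in which the members of $S$ use such strategies, and let $m$ be its first mover. If $m$ moves into $L$, replace its strategy by the image under $\varphi_m$. The image sends the same first message, so $m$ is still the first mover, and it now moves into $R$.

In either case, we have a profile in $\Sigma^1$ whose play enters $R$. This play has at most one winner, yet every member of $S\setminus\{m\}$ wins it. Hence $|S|\le2$. ∎

### 5.2 The lower bound for $k$ objectives

From the second round on, a tender's reasoning depends on the other objectives, and the symmetry is lost. Instead, we force all $k$ tenders to have different ranks.

Let $s=\binom k2$ and $N=(k-1)^2s$. Let $p_0,\dots,p_{N-1}$ be a sequence of $(k-1)^2$ consecutive *blocks*, each of which lists all two-element subsets of $[k]$. The instance $\mathcal I_k$ has the sinks $\top,\bot,\ell_1,\dots,\ell_k$ and the following other vertices.

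- The *spine* is a path $v_0\to\dots\to v_N$, with $v^0=v_0$. The successors of $v_N$ are $\top$ and $\bot$.
- For each pair $p=\{a,b\}$, the *corridor* of $p$ is a path $x_1^p\to\dots\to x_N^p$. The successors of $x_N^p$ are $\ell_a$ and $\ell_b$.
- For $t<N$, the second successor of $v_t$ is $x_{t+1}^{p_t}$.

The graph is binary and has $O(k^6)$ vertices. Every play enters a sink at step $N$, and only $\top$ is won by all tenders.

Intuitively, the corridor of $\{a,b\}$ is a zero-sum contest between $a$ and $b$, in which rationality helps neither of them. One of them can be sure to win it only by securing the last move. An oblivious scheduler that offers this power in the corridor also offers it on the spine. The next two lemmas make these claims precise.

**Lemma 3 (Rationality does not help in a corridor).** *Fix a discrete scheduler for $\mathcal I_k$, and let $x$ be a node whose history has entered the corridor of $\{a,b\}$. Then $\mathrm{rk}_a(x),\mathrm{rk}_b(x)\in\{0,\infty\}$. If both are $\infty$, then $\mathrm{val}_a^r(x)=\mathrm{val}_b^r(x)=0$ for all $r$.*

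*Proof.* Every leaf in the subtree of $x$ is won by exactly one of $a$ and $b$, and by all other tenders. The other tenders thus have value $+1$ throughout this subtree, and none of their actions there is ever removed. Also, at every node $u$ of the subtree,

$$\mathrm{val}_a^r(u)=-1\ \Longrightarrow\ \mathrm{val}_b^r(u)=+1,\tag{1}$$

and likewise with $a$ and $b$ exchanged. This gives the second claim.

For the first claim, suppose that $\mathrm{rk}_b(x)=r+1$ for some $r\ge0$. Let $h$ be a deepest node of the subtree with $\mathrm{rk}_b(h)=r+1$. It is an inner node, since ranks at leaves are $0$ or $\infty$.

There is $\beta\in A_b^{r+1}(h)$ such that $\mathrm{rk}_b(h\cdot(\alpha,\beta,\gamma))\le r+1$ for all $\alpha\in A_a^{r+1}(h)$ and all action profiles $\gamma$ of the other tenders. By the choice of $h$, these children even satisfy $\mathrm{val}_b^r=+1$.

Since $\mathrm{val}_b^r(h)\ne+1$, there are $\alpha_0\in A_a^r(h)$ and $\gamma$ such that $u_0=h\cdot(\alpha_0,\beta,\gamma)$ has $\mathrm{val}_b^r(u_0)\ne+1$. Choose $\alpha\in A_a^{r+1}(h)$ with $\alpha_0\sqsubseteq\alpha$, and put $u=h\cdot(\alpha,\beta,\gamma)$. Then $\mathrm{val}_b^r(u)=+1$, and $u_0\sqsubseteq u$ for Tender $a$. But each way of having $u_0\sqsubseteq u$ is impossible:

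- $u_0=u$ fails because their values for $b$ differ;
- $\mathrm{val}_a^r(u_0)=-1$ contradicts (1);
- $\mathrm{val}_a^r(u)=+1$ would, by Lem. 2(c), give a leaf won by both $a$ and $b$.

Hence $\mathrm{rk}_b(x)\in\{0,\infty\}$, and the same holds for $a$ by symmetry. ∎

**Lemma 4 (Power in a corridor transfers).** *Fix an oblivious discrete scheduler for $\mathcal I_k$. Let $x$ and $y$ be bidding nodes of the same step $t\le N$ and with the same state, where $x$ lies in the corridor of $\{a,b\}$. If $\mathrm{rk}_b(x)=0$, then $\mathrm{rk}_b(y)=0$.*

*Proof.* We use backward induction on $t$. At $x$, Tender $b$ has a message that leads only to move nodes where its rank is $0$. Let it send this message at $y$, and fix any messages of the others. By obliviousness, the same messages are available at $x$ and $y$. They lead to move nodes $x'$ and $y'$ with the same state, and hence the same mover. It suffices to show that $\mathrm{rk}_b(y')=0$.

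If $t=N$, the mover at $x'$ must be $b$, because any other mover could choose $\ell_b$. So $b$ also moves at $y'$. Every vertex that the token can occupy at step $N$ has a successor in $T_b$, so $\mathrm{rk}_b(y')=0$.

If $t<N$, then $x'$ has a single child, where $b$ has rank $0$. Every child of $y'$ has the same step and state as that child. By induction, $b$ has rank $0$ at all of them, and thus at $y'$. ∎

**Theorem 2 (Lower bound for oblivious schedulers).** *For every $k\ge2$ and $r\le k-2$, no oblivious discrete scheduler has an $r$-solution on $\mathcal I_k$.*

*Proof.* Suppose otherwise. Then all ranks at the root are at most $k-2$. Fix any $(k-1)$-play from the root. By Lem. 2(b), no rank increases along it. Its leaf is therefore won by all tenders, so the play follows the spine to $\top$. Let $h_t$ and $g_t$ be its bidding and move nodes at step $t$.

At $g_N$, the mover can choose $\bot$, so every other tender has positive rank there. Since ranks do not increase, at most one tender has rank $0$ at any inner node of the play.

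Consider the sum of the $k$ ranks at the nodes $h_0,h_s,h_{2s},\dots,h_N$. These are $(k-1)^2+1$ non-increasing integers between $0$ and $k(k-2)=(k-1)^2-1$. So two consecutive sums are equal, say those at $h_{js}$ and $h_{(j+1)s}$. Every individual rank is then constant between these two nodes.

The $k$ constant ranks lie in $\{0,\dots,k-2\}$. Hence two tenders $a$ and $b$ share a rank $\rho$, and $\rho\ge1$ because at most one rank is $0$. Choose $t$ with $js\le t<(j+1)s$ and $p_t=\{a,b\}$. The children of $g_t$ are $y=h_{t+1}$ and a node $x$ in the corridor of $\{a,b\}$. Both $a$ and $b$ have rank $\rho$ at $g_t$ and at $y$.

The nodes $x$ and $y$ have the same step and state. By Lem. 4, neither $a$ nor $b$ has rank $0$ at $x$. By Lem. 3,

$$\mathrm{val}_a^{n}(x)=\mathrm{val}_b^{n}(x)=0\qquad\text{for all }n.\tag{2}$$

Let $m$ be the mover at $g_t$. Exchanging the names $a$ and $b$ if necessary, assume that $m\ne b$. For every $n<\rho$ we have $\mathrm{val}_m^n(x)\ge\mathrm{val}_m^n(y)$. Indeed, if $m=a$, both values are $0$. If $m\ne a$, then $m$ wins every leaf below $x$.

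By Lem. 2(d), it follows that $x\in A_m^\rho(g_t)$. Since $b\neq m$ and $\mathrm{rk}_b(g_t)=\rho$, the same lemma gives $\mathrm{rk}_b(x)\le\rho$. This contradicts (2). ∎

### 5.3 A matching upper bound

The lower bound suggests aiming for the ranks $0,1,\dots,k-1$. We achieve them by assigning turns backwards along a path to a common target. Each turn goes to the first tender whose rank would become too large if the token left the path.

**Theorem 3 (Upper bound for oblivious schedulers).** *Every $k$-instance has a silent oblivious scheduler with a $(k-1)$-solution. The scheduler and the solution can be computed in polynomial time.*

*Proof.* Let $v_0,\dots,v_n$ be a simple path from $v^0$ to a common target. The scheduler names fixed movers $w_0,\dots,w_{n-1}$ and then hands over to Tender 1. We identify each bidding node with its only child. The subgame at step $t$ and vertex $u$ depends only on $u$ and $w_t,\dots,w_{n-1}$, and we denote it by $(u,t)$.

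Call a node *ordered* if $\mathrm{rk}_j\le j-1$ there for every $j\in[k]$. The node $(v_n,n)$ is ordered. Suppose that $w_{t+1},\dots,w_{n-1}$ have been chosen so that $y=(v_{t+1},t+1)$ is ordered. We choose $w_t$ so that $g=(v_t,t)$ is ordered.

If all children of $g$ are ordered, any mover works. Otherwise, $g$ has exactly one other child $x$, because the graph is binary. Let $m$ be the least tender with $\mathrm{rk}_m(x)>m-1$, and set $w_t=m$.

For $r\le m-1$, Lem. 2(a) gives $\mathrm{val}_m^r(x)\le0\le\mathrm{val}_m^r(y)$. Moreover, $\mathrm{val}_m^{m-1}(y)=+1$. Hence $A_m^r(g)=\{y\}$ for all $r\ge m$. We check each tender $j$ using Lem. 2(d).

- If $j<m$, then $\mathrm{rk}_j\le j-1$ at both children, and therefore at $g$.
- If $j=m$, then $\mathrm{rk}_m(g)\le\mathrm{rk}_m(y)\le m-1$.
- If $j>m$, then $A_m^{j-1}(g)=\{y\}$, so $\mathrm{rk}_j(g)\le j-1$.

By induction the root is ordered, and Prop. 1 gives a $(k-1)$-solution.

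The values and action sets for all pairs $(u,t)$ and all rounds up to $k$ can be tabulated backwards in $t$. At the hand-over, the achievable sets of winners are those of the reachable sinks, together with the empty set if some infinite path avoids all sinks. The table therefore takes polynomial time to compute. By Lem. 1(a) and the proof of Prop. 1, any strategies that use the actions $A^k$ form a $(k-1)$-solution. ∎

*Remark 1.* The order of turns depends on all the objectives, as do the initial budgets in the assume-admissible algorithm of [4]. The theorem is consistent with [4, Ex. 2], where an arbitrarily chosen assignment of turns fails.

## 6 Schedulers That Observe the Token

Obliviousness enters the proof of Thm. 2 only through Lem. 4. We now show that without it, the number of rounds is bounded by two. A scheduler that sees the token leave the intended path can arrange that the tender responsible loses.

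A vertex is *safe* for Tender $i$ if $i$ wins every infinite path from it, *dead* for $i$ if $i$ wins none, and *open* for $i$ otherwise. Since targets are sinks, successors of safe vertices are safe, and successors of dead vertices are dead. All schedulers constructed in this section are silent, store the path in their state, and hand over within a bounded number of steps.

**Lemma 5 (Fixing the winners in one round).** *For every vertex $u$ of a $k$-instance, there is such a scheduler, started at $u$, under which all 1-plays have the same winners.*

*Proof.* We use induction on the number of tenders for which $u$ is open. If there are none, all paths from $u$ have the same winners, and we hand over to any tender.

Otherwise, let $u$ be open for $b$. Take a shortest path $u=u_0,\dots,u_d$ to a vertex that is safe for $b$. If $u_j$, for $j<d$, has a successor other than $u_{j+1}$, then that successor is not safe for $b$. For $j<d-1$, this holds because the path is shortest. For $j=d-1$, it holds because $u_{d-1}$ would otherwise be safe.

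Let $b$ move along this path. If it leaves the path, hand over to a different tender. At $u_d$, which is open for fewer tenders, continue with the scheduler given by induction. Then $\mathrm{val}_b^0$ equals $+1$ along the path, and is smaller immediately after any departure from it. By Lem. 2(d), every 1-play follows the path to $u_d$. ∎

**Theorem 4 (Schedulers that observe the token).**

*(a) For $k\in\{2,3\}$, every $k$-instance has a silent scheduler with a 1-solution.*

*(b) For every $k$, every $k$-instance has a silent scheduler with a 2-solution.*

*(c) For $k\ge2$, some $k$-instance has no discrete scheduler with a 0-solution. For $k\ge4$, some $k$-instance has no discrete scheduler with a 1-solution.*

*Proof.* For (a) and (b), we again work backwards along a path to a common target, where all ranks are $0$. At a vertex with one successor, any mover preserves the ranks. Otherwise, let $g$ be the move node, $y$ its child on the path, and $x$ its other child. We are now free to choose the scheduler from $x$ separately.

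(a) The case $k=2$ is Thm. 3. For $k=3$, we maintain $\mathrm{rk}_1=0$ and $\mathrm{rk}_2,\mathrm{rk}_3\le1$ along the path. There are three cases, according to the vertex of $x$.

- *It is not safe for 1.* Let 1 move at $g$, and hand over to 2 at $x$. Then $\mathrm{val}_1^0(x)<\mathrm{val}_1^0(y)$, so $A_1^1(g)=\{y\}$.
- *It is safe for 1 and dead for 3.* Let 3 move at $g$, and hand over to any tender at $x$. Then $A_3^1(g)=\{y\}$, and 1 has rank $0$ at both children.
- *It is safe for 1 and not dead for 3.* Let 2 move at $g$, and hand over to 3 at $x$. Then both 1 and 3 have rank $0$ at $x$.

In each case, Lem. 2(d) carries the bounds from $y$ to $g$.

(b) We maintain that all ranks along the path are at most $2$. From $x$, use the scheduler of Lem. 5, and let $W$ be the common set of winners of its 1-plays. If $W=[k]$, all ranks at $x$ are at most $1$, and any mover works.

Otherwise, let some $m\notin W$ move at $g$. We have $\mathrm{val}_m^1(x)=-1$, and hence $\mathrm{val}_m^0(x)\le0$. All values of $m$ at $y$ are nonnegative. Thus $A_m^2(g)=\{y\}$, and all ranks at $g$ are at most $2$.

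(c) If the successors of $v^0$ are $\top$ and $\bot$, then only the mover has rank $0$ at a move node. By Lem. 2(b), the ranks at the root cannot all be $0$.

For $k\ge4$, take a path $v^0=v_0\to\dots\to v_4$, where $v_4$ has successors $\top$ and $\bot$. For $d\in[4]$, the second successor of $v_{d-1}$ is the root of a binary tree with three sinks, one for each $i\in[4]\setminus\{d\}$. The sink for $i$ is a target exactly for $i$, for $d$, and for all tenders above $4$.

Suppose that all ranks at the root are at most $1$, and fix a 2-play. As in the proof of Thm. 2, ranks do not increase along it, and it ends in $\top$. Only its last mover can have rank $0$ at any of its inner nodes. So for some $d\in[4]$, the three tenders in $S=[4]\setminus\{d\}$ have rank exactly $1$ at all its inner nodes.

Let $g$ be the move node of this play at $v_{d-1}$, with mover $m$, child $y$ on the play, and other child $x$. If $m\in S$, then $\mathrm{val}_m^0(x)\ge0=\mathrm{val}_m^0(y)$. If $m\notin S$, then $\mathrm{val}_m^0(x)=+1$. In both cases $x\in A_m^1(g)$. By Lem. 2(d), all members of $S\setminus\{m\}$ have rank at most $1$ at $x$. By Lem. 2(c), some leaf below $x$ is won by two members of $S$. No such leaf exists. ∎

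*Remark 2.* The restriction to binary graphs cannot be lifted by assuming more rounds. Let $v^0$ have three sink successors with winners $\{1\}$, $\{1,2\}$, and $\{2\}$, as in [4, Ex. 4]. Under any discrete scheduler, the move that benefits only the mover is never eliminated. At every move node, the other tender therefore has infinite rank. By Lem. 2(b), there is no $r$-solution for any $r$.

## 7 Related Work

The closest work is [4], which introduced auction-based scheduling and obtained the two-objective guarantee using Richman games [13]. Avni and Murra [5] and Brice et al. [10] recently developed multi-player bidding games, with discrete and continuous bids respectively. Both point to scheduling more than two objectives as an application. They study determinacy, algorithms, and Nash equilibria for given families of mechanisms. Asadi et al. [1] add control vertices and show that these can help in scheduling. Our lower bounds limit the admissibility-based guarantees of such mechanisms whenever they fall in the corresponding class of schedulers.

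*Decoupled planning* [3] handles any number of $\omega$-regular objectives, using stochastic schedulers and conventions agreed on in advance. Its results against universal schedulers first fix a scheduler that takes no bids, and then find an instance and policies on which it fails. In Thms. 1 and 2, the instance comes first and defeats all schedulers of the class, including those that take bids.

*Assume-admissible synthesis* is due to Brenguier, Raskin, and Sankur [8], and iterated admissibility on graphs is studied in [7, 9]. There, the ownership of moves is part of the input, whereas we optimize over all ways of allocating it. The tools of Sec. 4 are adaptations of [6, 7, 9], and we claim no novelty for them.

Designing games that are solved by eliminating dominated strategies is a classical topic in implementation theory; see Moulin [14]. Jackson [12] showed that mechanisms become implausibly powerful when a dominated strategy need not be dominated by an undominated one. Discreteness excludes this phenomenon, and we use it for that purpose in Lem. 3. Bounds on the number of rounds are known for strictly competitive games of perfect information, in terms of the number of outcomes [11, 2]. Those bounds concern a given two-player game, while ours concern the best scheduler for $k$ objectives.

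## 8 Conclusion and Future Work

For reachability objectives on binary graphs, the one-round guarantee of [4] cannot be extended to three objectives by any oblivious scheduler. With discrete schedulers, $k$ objectives need exactly $k-1$ rounds in the worst case if the scheduler is oblivious, and at most two otherwise.

Several questions remain open. First, our schedulers are deterministic and have a public state, and we do not know whether randomization or private signals save rounds. Second, for real-valued bids we have ruled out only one round. Finally, our upper bounds rely on a finite path to a common target, and it would be interesting to determine the number of rounds needed for safety and Büchi objectives.

## References

1. A. Asadi, T. A. Henzinger, E. Kafshdar Goharshady, P. Kebis, K. Mallik. Generalized bidding games: where bidding and stochastic games meet. arXiv:2606.29420, 2026.
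2. K. R. Apt, S. Simon. Iterated elimination of weakly dominated strategies in well-founded games. arXiv:2307.07562, 2023.
3. G. Avni, T. A. Henzinger, K. Mallik, S. Sadhukhan, K. S. Thejaswini. Decoupled planning for multiple omega-regular objectives. arXiv:2605.13185, 2026.
4. G. Avni, K. Mallik, S. Sadhukhan. Auction-based scheduling. TACAS 2024. arXiv:2310.11798.
5. G. Avni, F. Murra. Multi-player discrete-bidding games; determinacy, equilibria, and complexity. arXiv:2607.27456, 2026.
6. N. Basset, G. Geeraerts, J.-F. Raskin, O. Sankur. Admissibility in concurrent games. ICALP 2017.
7. D. Berwanger. Admissibility in infinite games. STACS 2007.
8. R. Brenguier, J.-F. Raskin, O. Sankur. Assume-admissible synthesis. CONCUR 2015.
9. R. Brenguier, J.-F. Raskin, M. Sassolas. The complexity of admissibility in omega-regular games. CSL-LICS 2014.
10. L. Brice, E. Goharshady, T. Henzinger, P. Kebis, K. Mallik, S. P. Nayak. Multiplayer bidding games. arXiv:2612.02136, 2026.
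11. C. Ewerhart. Iterated weak dominance in strictly competitive games of perfect information. Journal of Economic Theory 107(2), 2002.
12. M. O. Jackson. Implementation in undominated strategies: a look at bounded mechanisms. Review of Economic Studies 59(4), 1992.
13. A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, D. H. Ullman. Combinatorial games under auction play. Games and Economic Behavior 27(2), 1999.
14. H. Moulin. Dominance solvable voting schemes. Econometrica 47(6), 1979.
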